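# Sample Complexity of A* with Learned Heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heuristics that guide A* search are increasingly learned from data, which raises the question of how many training instances they need. For graphs with $n$ vertices and arbitrary nonnegative weights, Sakaue and Oki placed the pseudo-dimension between $\Omega(n)$ and $O(n^2\log n)$ when each vertex has its own heuristic value. They left open both this gap and the case of parameterized heuristics. We answer both questions for the standard algorithm, which reopens closed vertices. In the first case the pseudo-dimension is $\Theta(n\log n)$. For any class of heuristics whose pairwise differences have pseudo-dimension $d$, including neural networks, it is $O(d\log^2 n)$, and this is tight for linear models. The proofs simulate A*, which may run for exponentially many iterations, by $O(\log n)$ passes through a loop of parallel comparisons. Finally, we show that without reopening, two linear parameters already give pseudo-dimension $\Omega(n)$.

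## 1 Introduction

A* (Hart et al., 1968) is a basic tool for planning and path finding. Its performance depends on a heuristic, which estimates the distance from each vertex to the goal. Many systems fit this heuristic to sample instances, and then rely on the search performing similarly on new ones.

Sakaue and Oki (2022) studied when this reliance is justified. For one learned value per vertex, they bounded the pseudo-dimension of the performance of A* between $\Omega(n)$ and $O(n^2\log n)$. The difficulty is that the costs compared by A* can take $(n-2)!$ different values. They also left for future work heuristics that lie in a subspace or depend on features of the instance. For such a model with $p$ linear parameters, their argument gives $O(pn\log n)$, which says little when the state space is large.

Our approach resembles that of Back de Luca and Fountoulakis (2024). They simulate priority-driven graph searches by looping one block of parallel less-than operations and conditional selections, with the graph kept as read-only data. We use simulation in two directions. For upper bounds, we simulate A* by a short loop that sees the heuristic only through comparisons. For lower bounds, we build comparisons and conditional selections out of edges, so that A* runs a program that reads the digits of a parameter.

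**Our contributions:**

1. We bound the pseudo-dimension by $O(d\log^2 n)$ for every heuristic class whose pairwise differences have pseudo-dimension $d$. This improves the dependence on $n$ exponentially and needs no assumption on the precision of the weights (Theorem 6.1).
2. We prove a matching lower bound for linear features and for fixed subspaces (Theorem 6.2).
3. We prove that one value per vertex gives pseudo-dimension $\Theta(n\log n)$, which closes the gap of Sakaue and Oki for A* with reopening (Theorem 6.3).
4. We show that $p\ge2$ linear features give pseudo-dimension $\Omega(pn)$ when reopening is disabled (Theorem 7.1).

## 2 Related work

**Empirical:** Learned heuristics have been used for combinatorial puzzles (Agostinelli et al., 2019) and path planning (Yonetani et al., 2021). In puzzles, the model has far fewer parameters than the graph has vertices.

**Theoretical:** Three lines of work are relevant. The first bounds the sample complexity of tuning algorithms (Gupta and Roughgarden, 2017; Balcan et al., 2021). The closest paper is Sakaue and Oki (2022), who also obtain $O(n\log(nW))$ for integer weights at most $W$. Futuhi and Sturtevant (2025) treat restricted heuristic classes when all edges have the same cost. These refinements limit the number of possible path costs, whereas our bounds allow arbitrary real weights.

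The second line simulates algorithms with looped models (Giannou et al., 2023; Back de Luca and Fountoulakis, 2024). It does not consider learned heuristics. To pass from a simulation to a dimension bound, we count outcomes one stage at a time, following Bartlett et al. (1998). That paper also uses digit extraction for lower bounds.

The third line concerns the structure of paths. Martelli (1977) showed that reopening can take exponential time. Dechter and Pearl (1985) analyze best-first search through the largest score along a path, which we call its height. Similar trade-offs in energy-constrained routing have linear complexity (Baum et al., 2017). Our doubling argument and recursive lower bound parallel those of Gusfield (1980) and Carstensen (1983) for parametric shortest paths, where the parameter changes the edge weights. The proof of Theorem 6.3 adapts the harmonic-sum induction of Asinowski et al. (2016) for house allocation, and counts by a random choice in the manner of Clarkson and Shor (1989).

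## 3 Preliminaries

An *instance* $x$ consists of a simple directed graph on an ordered set $V$ of at most $n$ vertices, weights $w\ge0$, a start $s$, and a goal $t\neq s$ reachable from $s$. It may also carry features. Logarithms are to base two.

Given a heuristic $\rho\in\mathbb R^V$, A* begins with $s$ open, $g(s)=0$, and $g=\infty$ elsewhere. Each iteration selects the open vertex $v$ that minimizes $g(v)+\rho_v$, breaking ties by the order of $V$. If $v=t$, it returns the path given by the parent pointers, whose cost is at most $g(t)$. Otherwise it closes $v$. For each edge with $g(v)+w(v,z)<g(z)$, it then lowers $g(z)$ to this value, makes $v$ the parent of $z$, and opens $z$, even if $z$ was closed. Consequently, between iterations,

$$g(z)\le g(v)+w(v,z)\quad\text{for every edge }(v,z)\text{ with }v\text{ closed}.\tag{1}$$

The variant *without reopening* skips closed $z$. It is the subject of Theorem 7.1 only.

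The *execution* is the sequence of selected vertices. It determines all lists and pointers. A *utility* is any real function of the instance and the execution, such as the returned cost or the running time. For a class $\mathcal H$ of maps from instances to heuristics, $\mathcal U_{\mathcal H}$ is the resulting class of functions from instances to utilities.

The *pseudo-dimension* $\operatorname{Pdim}$ of a function class is the largest number of input–threshold pairs on which the class realizes every pattern of being below or not below the thresholds. For utilities in $[0,1]$, a sample of size $O(\varepsilon^{-2}(\operatorname{Pdim}+\log(1/\delta)))$ estimates all expected utilities within $\varepsilon$ with probability $1-\delta$ (Li et al., 2001).

**Definition 3.1 (Comparison dimension).** The comparison dimension of $\mathcal H$ is the pseudo-dimension of the functions $(x,u,v)\mapsto h(x)_u-h(x)_v$, for $h\in\mathcal H$.

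**Definition 3.2 (Simulation).** A *test* asks whether $\rho_u-\rho_v<c$. Consider a procedure that makes $T$ passes. In each pass it asks at most $Q$ tests, chosen from the instance and the answers of earlier passes. It *simulates* A* if any two heuristics with the same answers have the same execution.

A *score at $v$* is a number $c+\rho_v$, where $c$ is the weight of a walk with at most $2n$ edges. We call $\rho$ *tie-free* if scores at different vertices are different. On finitely many instances, adding a sufficiently small positive multiple of each vertex's rank makes $\rho$ tie-free and preserves the executions. One test on the original $\rho$ decides the order of two perturbed scores. We may therefore work with tie-free heuristics.

## 4 The Architecture

For a walk $P=(v_0,\dots,v_k)$, define its *height* as

$$\operatorname{ht}(P)=\max_{1\le i\le k}\big(w(v_0,\dots,v_i)+\rho_{v_i}\big).$$

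A walk without edges has height $-\infty$. We summarize $P$ by the pair $(w(P),\operatorname{ht}(P))$. Concatenation acts on these pairs by

$$(\ell_1,\eta_1)\circ(\ell_2,\eta_2)=\big(\ell_1+\ell_2,\ \max\{\eta_1,\ell_1+\eta_2\}\big).\tag{2}$$

A pair is *dominated* if a different pair is at most as large in both coordinates. The *front* $F_k(r,v)$ is the set of undominated pairs among walks from $r$ to $v$ with at most $k$ edges.

**Algorithm 1: Looped simulation of A\***

1. Set $F\leftarrow F_1$.
2. Repeat $\lceil\log n\rceil$ times, in parallel for all $r,v$:
   - form $a\circ b$ for all $z\in V$, $a\in F(r,z)$ and $b\in F(z,v)$;
   - replace $F(r,v)$ by the undominated pairs among these.
3. For each $r$, compare all pairs of scores in the following list: $\rho_r$, and $\ell+w(z,v)+\rho_v$ for every edge $(z,v)$ and every $(\ell,\eta)\in F(r,z)$.

A finite height $c+\rho_u$ is stored symbolically as $(c,u)$. Thus the algorithm accesses $\rho$ only through tests.

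### 4.1 Discussion on the loop

The constructions of Back de Luca and Fountoulakis follow the simulated search one vertex at a time. For counting executions, the number of passes enters the bound linearly, while the number of comparisons per pass enters logarithmically. We therefore use a block of polynomial size that doubles the length of the walks on every pass. The block does not need to be realized as a transformer.

## 5 Simulation Details

We now describe the tools shared by our proofs. The first two identify the comparisons that determine an execution. The third makes A* run a program.

### 5.1 Level sets

The *level set* $S_r(\rho,M)$ consists of the endpoints of walks from $r$ with height at most $M$. It contains $r$ and grows with $M$. For fixed $r$ and $\rho$, it therefore takes at most $n$ values.

For a set $S\ni r$, let $D_{r,S}(v)$ be the least weight of a walk from $r$ to $v$ with all interior vertices in $S$, or $\infty$ if there is none. In particular, $D_{r,S}(r)=0$.

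**Lemma 5.1.** *A set $S\ni r$ equals $S_r(\rho,M)$ if and only if*

$$v\in S\iff D_{r,S}(v)+\rho_v\le M\qquad\text{for all }v\ne r.\tag{3}$$

*In that case, for $v\in S$, the least weight of a walk from $r$ to $v$ of height at most $M$ is $D_{r,S}(v)$, and a simple path attains it.*

*Proof.* Write $D=D_{r,S}$. A finite $D(v)$ is attained by a simple path whose prefixes also attain $D$. If the forward implication in (3) holds and $D(v)+\rho_v\le M$, this path has height at most $M$.

Suppose $S=S_r(\rho,M)$. Every walk from $r$ of height at most $M$ stays in $S$, which gives the forward implication. The preceding observation gives the reverse implication and the last claim.

Conversely, suppose (3) holds. The observation gives $S\subseteq S_r(\rho,M)$. A walk from $r$ of height at most $M$ cannot leave $S$, since its first vertex outside $S$ would violate (3). ∎

### 5.2 Less-than tests

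**Lemma 5.2.** *Let $\rho$ be tie-free. Suppose that for every $r$, every level set $S=S_r(\rho,M)$, and all $u,v$ at which $D=D_{r,S}$ is finite,*

$$D(u)+\rho_u<D(v)+\rho_v\quad\Longrightarrow\quad D(u)+\rho'_u<D(v)+\rho'_v.\tag{4}$$

*Then $\rho$ and $\rho'$ have the same execution.*

After A* expands $r$, it exhausts the low-scoring paths from $r$ before it returns to older work. Comparisons among these paths do not involve the cost of reaching $r$, so the same comparisons serve every expansion of $r$. Appendix A.1 gives the proof.

### 5.3 Conditional addition

A *program* acts on a real register $y$ and has read-only access to a parameter $\xi$. Each instruction either adds a real constant to $y$ or is a *conditional addition*

$$y\leftarrow y+\gamma\cdot\mathbf 1[y>\alpha+\beta\xi],\qquad\gamma\ge0.\tag{5}$$

A run is *safe* if the two sides of every comparison differ by at least one.

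**Lemma 5.3.** *For a program with $m$ conditional additions, there are an instance on $2m+2$ vertices, a heuristic affine in $\xi$ with $\rho_t=0$, and a constant $\kappa$ with the following property. Whenever the run from $y=0$ is safe and ends at a value $Y\in[0,1/2]$, A\* returns a path of cost $Y-\kappa$.*

*Proof.* By adjusting the $\alpha$'s, move all constant additions into one final addition of $\kappa$. Let $y_i$ be the register after $i$ conditional additions, so $y_m=Y-\kappa$.

Use vertices $s=c_0,c_1,\dots,c_m$, $z_1,\dots,z_m$ and $t$. Instruction $i$ contributes an edge $c_{i-1}\to c_i$ of weight $\gamma_i$ and a detour $c_{i-1}\to z_i\to c_i$ of weight zero. Add an edge $c_m\to t$ of weight zero, and set

$$\rho_{z_i}=-\alpha_i-\beta_i\xi,\qquad\rho_{c_i}=-1-\sum_j\gamma_j,\qquad\rho_t=\kappa.$$

Subtracting $\kappa$ from all these values gives $\rho_t=0$ without changing the execution.

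Consider the path that takes the direct edge exactly when the condition is true. Its score is $Y$ at $t$ and at most $-1$ elsewhere. By (1), its first vertex that is not closed is always open with score at most $Y$. Every selected score is therefore at most $Y$, and the returned cost is at most $y_m$.

Call $z_i$ *forbidden* if condition $i$ is true. Until a forbidden vertex is selected, $g(c_i)\ge y_i$ for all $i$, so every forbidden vertex has score at least one. Hence none is ever selected, and the returned cost is at least $y_m$. ∎

## 6 Theoretical analysis

The upper bounds below hold for every utility. The lower bounds hold for the cost of the returned path and all sufficiently large $n$. Scaling weights and heuristics together puts these costs in $[0,1]$. Complete proofs are in Appendix A.

### 6.1 Results on parameterized heuristics

**Theorem 6.1.** *Algorithm 1 simulates A\* in $\lceil\log n\rceil+1$ passes of $n^{O(1)}$ tests. Consequently, every class $\mathcal H$ of comparison dimension $d\ge1$ satisfies*

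$$\operatorname{Pdim}(\mathcal U_{\mathcal H})=O(d\log^2n).$$

*Proof Overview:* As the allowed height increases, each vertex becomes reachable within a given number of edges only once. This keeps the fronts small. By Lemma 5.1, the last pass includes all comparisons required by Lemma 5.2. We then apply Sauer's lemma to each pass.

Linear heuristics $\rho_v=\langle\theta,\phi(x,v)\rangle$ with $\theta\in\mathbb R^p$ have $d\le p$. ReLU networks with $p$ weights and $L$ layers have pseudo-dimension $O(pL\log p)$ (Bartlett et al., 2019). Applying this to two parallel copies bounds $d$. A ReLU heuristic on vertex features therefore gives $\operatorname{Pdim}(\mathcal U_{\mathcal H})=O(pL\log p\,\log^2n)$.

**Theorem 6.2.** *Let $p\ge2$. Linear heuristics with $p$ features supplied by the instance give pseudo-dimension $\Theta(p\log^2n)$. For every fixed $c>0$ and $p\le n^{1-c}$, the same holds for some fixed subspace of $\mathbb R^V$ of dimension at most $p$, with a common vertex set and goal.*

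*Proof Overview:* Once the register holds a large multiple of the leading digits of $\xi$, conditional additions can read the next digit. Three recursive calls insert this multiple, reverse its sign, and remove it. Thus $O(q3^L)$ instructions reach any of $L$ digits in base $q$. Taking $q$ and $3^L$ near $\sqrt n$ exposes $\Omega(\log^2n)$ bits of each parameter.

### 6.2 Results on one value per vertex

Now all instances share a vertex set $V$ of size $n$ and a goal, and the heuristic is any fixed vector in $\mathbb R^V$. This is the setting of Sakaue and Oki.

**Theorem 6.3.** *For $\mathcal H=\mathbb R^V$, the pseudo-dimension is $\Theta(n\log n)$. Moreover, any $N$ instances admit at most $(nN)^{O(n)}$ tuples of executions.*

*Proof Overview:* By Lemma 5.2, each tuple is produced by a heuristic that is determined by fewer than $n$ tight comparisons. Each comparison involves a level set, and listing these sets would take about $n^2$ bits. We show that among any $m\le n$ level sets, one can be described from the others with $O(n/m+\log(nN))$ bits. Removing the sets one at a time gives a harmonic sum of order $n\log(nN)$. For the lower bound, two heuristic values store one digit in base $\Theta(n)$.

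## 7 Limitations without Reopening

Reopening is often disabled to avoid exponential running times. Property (1) then fails, and the dependence of the pseudo-dimension on $n$ becomes exponentially worse.

**Theorem 7.1.** *For A\* without reopening, linear heuristics with $p\ge2$ features supplied by the instance give pseudo-dimension at least $(p-1)\lfloor(n-1)/4\rfloor$ and at most $O(pn\log n)$.*

*Proof Overview:* A more expensive path can now close a vertex before a cheaper one arrives. This removes the restriction $\gamma\ge0$ in (5), and four vertices suffice for one step of binary search on $\xi$.

## 8 Conclusion and Future Work

We determined the pseudo-dimension of A* with reopening, both for one value per vertex and for linear models. For any model of finite comparison dimension, the size of the graph contributes only a factor $\log^2n$, whatever the edge weights.

Our bounds are not tight for subspaces whose dimension is $n^{1-o(1)}$ but $o(n)$, and Theorem 7.1 leaves a logarithmic gap. The lower bounds use inadmissible heuristics and small differences in cost. It would be useful to know how much the sample complexity falls when the heuristic must be admissible or the cost is measured only coarsely.

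## References

- F. Agostinelli, S. McAleer, A. Shmakov, P. Baldi. Solving the Rubik's cube with deep reinforcement learning and search. *Nature Machine Intelligence*, 2019.
- A. Asinowski, B. Keszegh, T. Miltzow. Counting houses of Pareto optimal matchings in the house allocation problem. *Discrete Mathematics*, 2016. arXiv:1401.5354.
- A. Back de Luca, K. Fountoulakis. Simulation of graph algorithms with looped transformers. *ICML*, 2024. arXiv:2402.01107.
- M.-F. Balcan, D. DeBlasio, T. Dick, C. Kingsford, T. Sandholm, E. Vitercik. How much data is sufficient to learn high-performing algorithms? *STOC*, 2021.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 1998.
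- M. Baum, J. Sauer, D. Wagner, T. Zündorf. Consumption profiles in route planning for electric vehicles: theory and applications. *SEA*, 2017.
- P. Carstensen. *The complexity of some problems in parametric linear and combinatorial programming*. PhD thesis, University of Michigan, 1983.
- K. Clarkson, P. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 1989.
- R. Dechter, J. Pearl. Generalized best-first search strategies and the optimality of A\*. *JACM*, 1985.
- A. Frank, É. Tardos. An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica*, 1987.
- E. Futuhi, N. Sturtevant. Learning admissible heuristics for A\*: theory and practice. arXiv:2509.22626, 2025.
- A. Giannou, S. Rajput, J. Sohn, K. Lee, J. Lee, D. Papailiopoulos. Looped transformers as programmable computers. *ICML*, 2023.
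- R. Gupta, T. Roughgarden. A PAC approach to application-specific algorithm selection. *SIAM Journal on Computing*, 2017.
- D. Gusfield. *Sensitivity analysis for combinatorial optimization*. PhD thesis, UC Berkeley, 1980.
- P. Hart, N. Nilsson, B. Raphael. A formal basis for the heuristic determination of minimum cost paths. *IEEE Transactions on Systems Science and Cybernetics*, 1968.
- Y. Li, P. Long, A. Srinivasan. Improved bounds on the sample complexity of learning. *JCSS*, 2001.
- A. Martelli. On the complexity of admissible search algorithms. *Artificial Intelligence*, 1977.
- S. Sakaue, T. Oki. Sample complexity of learning heuristic functions for greedy-best-first and A\* search. *NeurIPS*, 2022. arXiv:2205.09963.
- R. Yonetani, T. Taniai, M. Barekatain, M. Nishimura, A. Kanezaki. Path planning using neural A\* search. *ICML*, 2021.

## A Proofs of Theorems

### A.1 Preparations for the proofs

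We prove Lemma 5.2. Attach to each value of $g$ the path from $s$ that produced it, and call this path an *entry*. Entries are simple paths, because weights are nonnegative and updates are strict. For an entry $P$ ending at $v$, write $f(P)=w(P)+\rho_v$ and $f'(P)=w(P)+\rho'_v$.

Suppose the two runs agree so far, and $\rho$ now selects the entry $P$, ending at $u$. We show that $\rho'$ does too. This is clear if $P=(s)$. Otherwise, let $R$ be the longest proper prefix of $P$ with $f(R)>f(P)$, or let $R=(s)$ if there is none. Let $r$ be its endpoint and write $P=RZ$. Since $\rho$ is tie-free, the prefixes strictly between $R$ and $P$ have score below $f(P)$.

**The open entries:** At every iteration since the selection of $R$, some longer prefix of $P$ has been open. Hence every entry selected after $R$ and before now has score below $f(P)$.

Call an entry other than $R$ *old* if it was open when $R$ was selected. Old entries exist only if $R\ne(s)$. They then have score above $f(R)>f(P)$, so none has been selected. It follows that each currently open entry is old or has the form $RZ'$, with all prefixes strictly between $R$ and $RZ'$ scoring below $f(P)$. Extensions of $R$ cannot improve $g(r)$, so $r$ is closed and $g(r)=w(R)$.

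**The closed vertices:** Put $\mu=w(Z)+\rho_u$, and let $S$ be the set of endpoints of walks from $r$ with height below $\mu$. Then $S=S_r(\rho,M)$ for all $M<\mu$ close enough to $\mu$.

We claim that the endpoint $z$ of any such walk $Y$ is closed, with $g(z)\le w(R)+w(Y)$. This holds for the walk without edges. For a longer walk, induction and (1) give the inequality. It implies $g(z)+\rho_z<f(P)$, so $z$ has been reached and cannot be open. Thus all of $S$ is closed.

**The next selection:** Write $D=D_{r,S}$, and let $RZ'$ be an open entry ending at $v$. The interior of $Z'$ lies in $S$, so $D(v)\le w(Z')$. Since $v\notin S$, Lemma 5.1 gives $D(v)+\rho_v\ge\mu$.

For $RZ'=P$, these inequalities give $D(u)=w(Z)$. For any other such entry, tie-freeness gives $D(u)+\rho_u<D(v)+\rho_v$. By (4),

$$f'(P)=w(R)+D(u)+\rho'_u<w(R)+D(v)+\rho'_v\le f'(RZ').$$

If there are old entries, then $f(P)<f(R)$, which reads $D(u)+\rho_u<D(r)+\rho_r$. By (4), $f'(P)<f'(R)$. Every old entry has $f'$ at least $f'(R)$, because $\rho'$ also selected $R$. Hence $\rho'$ selects $P$. ∎

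### A.2 Proof of Theorem 6.1

**Size of the fronts:** Fix $r$ and $k$. Let $\delta_i^M(v)$ be the least weight of a walk from $r$ to $v$ with at most $i$ edges and height at most $M$. We have $\delta_i^M(r)=0$, and $\delta_0^M(v)=\infty$ for $v\ne r$. For $v\neq r$ and $i\ge1$, the value $\delta_i^M(v)$ is either $\infty$ or

$$\min_z\big(\delta_{i-1}^M(z)+w(z,v)\big).$$

Thus the set $\{(v,i):1\le i\le k,\ \delta_i^M(v)<\infty\}$ determines all these values. This set grows with $M$, so it takes at most $nk+1$ values. For $v\neq r$, each $(\ell,\eta)\in F_k(r,v)$ has $\ell=\delta_k^\eta(v)$, and different pairs have different $\ell$. Also $F_k(r,r)=\{(0,-\infty)\}$. Hence $|F_k(r,v)|\le nk+1$.

**The loop:** The operation (2) is nondecreasing in every coordinate. One pass therefore turns $F_k$ into $F_{2k}$, and the loop ends with $n\le k<2n$. To carry out a pass, it suffices to compare all scores $\eta_1$ and $\ell_1+\eta_2$ that arise in (2). These are $n^{O(1)}$ tests, determined by the stored fronts. Their answers determine the next stored fronts.

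**The last pass:** Let $S=S_r(\rho,M)$ and $D=D_{r,S}$. A finite $D(v)$ with $v\neq r$ equals $D(z)+w(z,v)$ for some $z\in S$. By Lemma 5.1, $D(z)$ is the least weight of a walk to $z$ of height at most $M$, and a simple path attains it. It therefore occurs as a weight in the final front $F(r,z)$. Thus step 3 makes all comparisons in (4), and Lemma 5.2 shows that Algorithm 1 simulates A*.

**Counting:** Suppose $N\ge d$ instances are shattered. Put $T=\lceil\log n\rceil+1$, and let $Q=n^{O(1)}$ bound the tests per pass. Given the earlier answers, a pass over all instances asks at most $NQ$ fixed tests. By Sauer's lemma, these have at most $(eNQ/d)^d$ patterns of answers. Hence

$$2^N\le(eNQ/d)^{dT}.$$

This gives $N/d=O(T\log(QT))=O(\log^2n)$. ∎

### A.3 Proof of Theorem 6.2

The upper bound is Theorem 6.1. For the lower bound, let $q$ be a power of two. Encode digits $a_1,\dots,a_L\in\{0,\dots,q-1\}$ by

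$$\xi=\sum_{i=1}^La_iq^{-i}+\tfrac12q^{-L}.\tag{6}$$

**Lemma A.1.** *Let $0\le i\le L$ and $\tau\ge0$, and let $T_1,\dots,T_i$ be real functions of a digit. There is a program with at most $q(3^i-1)$ conditional additions that adds $\sum_{j\le i}T_j(a_j)$ to the register. It does so safely for every digit string and every initial value $|y|\le\tau$.*

*Proof.* For $i=0$, use the empty program. For $i\ge1$, separate the negative and positive increments of $T_i$ to write

$$T_i(a)=\kappa+\sum_{b=1}^{q-1}\big(\gamma_b\mathbf 1[a<b]+\gamma'_b\mathbf 1[a\ge b]\big),\qquad\gamma_b,\gamma_b'\ge0.$$

Put $\Gamma=\sum_b(\gamma_b+\gamma'_b)$, $\Lambda=2q^L(\tau+\Gamma+1)$, and $P=\sum_{j<i}a_jq^{-j}$. Use the following program.

1. Add $\Lambda P$.
2. For each $b$, add $\gamma_b$ if $y>\Lambda(\xi-bq^{-i})$.
3. Add $-2\Lambda P$.
4. For each $b$, add $\gamma'_b$ if $y>-\Lambda(\xi-bq^{-i})$.
5. Add $\Lambda P+\sum_{j<i}T_j(a_j)$, and then add $\kappa$.

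Steps 1, 3 and 5 use the induction hypothesis, with $\tau+\Gamma+\Lambda$ in place of $\tau$.

The number $\xi-P-bq^{-i}$ has absolute value at least $q^{-L}/2$, and it is positive exactly when $a_i\ge b$. The register is within $\tau+\Gamma$ of $\Lambda P$ during step 2, and of $-\Lambda P$ during step 4. These steps therefore safely test $a_i<b$ and $a_i\ge b$, respectively. The number of conditional additions is at most $3q(3^{i-1}-1)+2q=q(3^i-1)$. ∎

**Shattering:** Take $q$ and $L$ as large as possible subject to $q,3^L\le\sqrt{n/2}$. For each of the $L\log q$ bits of the digit string, Lemma A.1 gives a program that outputs half that bit. Lemma 5.3 turns it into an instance with at most $n$ vertices. Comparing the returned cost with $1/4-\kappa$ reveals the bit.

Set $\theta=(\xi_1,\dots,\xi_{p-1},1)$, and make these instances for each $\xi_j$. Their heuristics are linear in $\theta$, and all bits can be chosen independently. We have shattered $(p-1)L\log q=\Omega(p\log^2n)$ instances.

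**A fixed subspace:** Repeat the construction with $n'=\lfloor n/(p\log^2n)\rfloor$ in place of $n$. There are at most $p\log^2n$ instances, so they fit on disjoint subsets of $V$, apart from a common goal with zero features. Each vertex now has a single feature vector, taken to be zero if the vertex is unused. Since $p\le n^{1-c}$ implies $\log n'=\Omega(\log n)$, the bound is unchanged. ∎

### A.4 Proof of Theorem 6.3

The upper bound rests on the following count.

**Lemma A.2.** *Fix $1\le k\le n$ graphs on $V$ with roots $r_1,\dots,r_k$. Suppose their weights are nonnegative integers and their simple paths have weight at most $W\ge2$. Write $S_j(\rho,M)$ for the level set of $r_j$ in graph $j$. As $\rho$ and $M_1,\dots,M_k$ range over integer values, there are at most $(n\log W)^{O(n)}$ tuples $(S_j(\rho,M_j))_{j\le k}$.*

We prove the lemma in the next three subsections, and then derive the theorem.

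#### A.4.1 Marks and frames

Consider an integer $M_j$ and a set $S_j\ni r_j$ on which $D_j=D_{r_j,S_j}$ is finite. The index $j$ places the following *marks*:

- an *upper mark* $M_j-D_j(v)$ at each $v\in S_j\setminus\{r_j\}$;
- a *lower mark* $M_j-D_j(v)+1$ at each $v\notin S_j$ with $D_j(v)<\infty$;
- an auxiliary mark $M_j$ at an extra symbol $*$.

An integer vector $\rho$ *respects* $j$ if each coordinate is at most the upper mark, or at least the lower mark, that $j$ places at that vertex. By Lemma 5.1, this is equivalent to $S_j=S_j(\rho,M_j)$.

The *gap* between two indices is the least absolute difference between their marks at a common element of $V\cup\{*\}$. The gap between two disjoint sets of indices is the least gap across them.

A *frame* on a nonempty set $I\subseteq\{1,\dots,k\}$ consists of such pairs $(S_j,M_j)$ for $j\in I$ and a tree on $I$, subject to two conditions:

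1. At each vertex of $V$, every lower mark is at most every upper mark.
2. Indices that are adjacent in the tree have gap zero.

We identify frames that differ by a common shift of all levels $M_j$. Adjacent indices have levels within $W+1$ of each other. Because of the auxiliary marks, all gaps in a frame are at most $n(W+1)$.

Suppose condition 1 holds and the indices are partitioned into sets $A,B$ with gap $b$. We can *close the gap* by adding $b$ or $-b$ to all levels in $B$, so that a closest pair of marks coincides. This preserves condition 1, since an upper mark exceeded any lower mark at the same vertex from the other side by at least $b$. Gaps inside $A$ and inside $B$ do not change.

A tuple in Lemma A.2 satisfies condition 1. Start from the forest without edges. Repeatedly close the gap between one component and the rest, and add an edge of gap zero between them. This produces a frame with the same sets.

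It therefore suffices to bound the number $R_m$ of frames with $m$ indices. Clearly $R_1\le k2^n$. We will show that

$$R_m\le R_{m-1}\cdot n^{O(1)}\log W\cdot2^{24n/m}\qquad(2\le m\le k).\tag{7}$$

Multiplying these inequalities proves the lemma, because $\sum_{m=2}^k1/m\le\ln n$.

#### A.4.2 Choosing an index to remove

Fix a frame with $m\ge2$ indices, and put $\sigma=12n/m$. At each vertex of $V$, designate one least upper mark and one greatest lower mark, where they exist. Call these at most $2n$ marks *extreme*. The *load* of an index is the number of extreme marks it places.

Suppose $j$ has degree two in the tree. Its *sides* are the two components left by deleting it, and $b_j$ denotes their gap. An extreme mark at $v$, placed by another index, is *near* $j$ if $j$ has a mark at $v$ that differs from it by less than $b_j$. Call $j$ *two-sided* if each side places more than $\sigma$ extreme marks near $j$.

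We claim that fewer than $m/3$ indices are two-sided. Process them in nonincreasing order of $b_j$. Cut the tree at $j$ by replacing $j$ with two copies, one on each incident edge. Give each copy the full load of $j$.

When $j$ is processed, let $i$ be an index that places an extreme mark near $j$. No previously processed $j'$ lies strictly between $i$ and $j$ in the original tree, since that would give $b_{j'}<b_j$. So $i$, or a copy of it, lies in the current piece containing $j$. Both pieces created by the cut therefore have load greater than $\sigma$.

If $a\ge1$ indices are cut, we end with $a+1$ pieces, each of load greater than $\sigma$. Their total load is at most $4n$. Hence $a<4n/\sigma=m/3$, as claimed.

Fewer than $2n/\sigma=m/6$ indices have load greater than $\sigma$. At least half the vertices of any tree have degree at most two. We can therefore choose an index $j$ that has degree at most two, has load at most $\sigma$, and is not two-sided.

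#### A.4.3 Recovering the removed index

If $j$ has degree two, name its sides $A,B$ so that $B$ places at most $\sigma$ extreme marks near $j$. Put $b=b_j$. Delete $j$, close the gap by shifting $B$ by $\Delta=\pm b$, and join the sides by an edge of gap zero.

If $j$ is a leaf, delete it and put $A=I\setminus\{j\}$, $B=\emptyset$ and $b=\Delta=0$. In both cases we obtain a frame with $m-1$ indices.

We record a *hint* containing:

- the index $j$, its neighbors, and for each neighbor an element of $V\cup\{*\}$ where their marks coincided;
- the new edge, if there is one, and which of its ends lies in $B$;
- integers $\Delta^-\le\Delta\le\Delta^+$ with $\Delta^+-\Delta^-\le b$.

For the last item, use two zeros if $b=0$, and otherwise consecutive powers of two with the appropriate sign. Since $b\le n(W+1)$, there are $n^{O(1)}\log W$ possible hints.

Fix the smaller frame and the hint, and normalize the original levels to agree with the smaller frame on $A$. The set $S_j$ then determines the original frame. Indeed, the coincidence with the neighbor in $A$ gives $M_j$, and the coincidence with the neighbor in $B$, if any, gives $\Delta$. It remains to show that at most $n2^{2\sigma}$ sets $S_j$ are possible.

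We know the original marks of $A$ exactly. For each original mark of $B$, the hint gives an integer interval of length at most $b$ that contains it. Replace the upper marks of $B$ by the right endpoints of their intervals, and the lower marks by the left endpoints.

Among the resulting marks of $A\cup B$ at $v$, let $\operatorname{hi}(v)$ be the least upper mark and $\operatorname{lo}(v)$ the greatest lower mark. If there is none, use $K$ or $-K$, respectively, where the integer $K$ exceeds the absolute value of every possible mark of $j$. Draw each $\rho_v$ independently from $\operatorname{lo}(v)$ and $\operatorname{hi}(v)$ by a fair coin. This distribution depends only on the smaller frame and the hint.

Now take any original frame that leads to this smaller frame and hint. Suppose $j$ has an upper mark $\tau$ at $v$. Condition 1 gives $\operatorname{lo}(v)\le\tau$. Let $\tau^*\le\tau$ be the extreme upper mark at $v$.

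- If $A$ places $\tau^*$, then $\operatorname{hi}(v)\le\tau^*\le\tau$.
- If $B$ places $\tau^*$ and it is not near $j$, then $\operatorname{hi}(v)\le\tau^*+b\le\tau$.

Thus one outcome of the coin always respects the mark. Both do, unless $\tau^*$ is placed by $j$, or is placed by $B$ and is near $j$. The same argument applies to lower marks with the inequalities reversed. By the choice of $j$, there are at most $2\sigma$ exceptional vertices in total. Hence $\rho$ respects $j$ with probability at least $2^{-2\sigma}$.

Every possible $S_j$ therefore belongs to $\{S_j(\rho,M):M\in\mathbb Z\}$ with probability at least $2^{-2\sigma}$. This family always has at most $n$ members. Summing the probabilities shows that at most $n2^{2\sigma}$ sets are possible. This proves (7) and Lemma A.2. ∎

#### A.4.4 The upper bound

**Reweighting:** Fix $N$ instances, and collect their weights in $w\in\mathbb R^E$, where $E\le Nn^2$. We use the following theorem of Frank and Tardos (1987). For rational $w$ and a positive integer $C$, there is an integer vector $\bar w$ with $\|\bar w\|_\infty\le2^{4E^3}C^{E(E+2)}$ such that

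$$\operatorname{sign}\langle a,\bar w\rangle=\operatorname{sign}\langle a,w\rangle\quad\text{for all }a\in\mathbb Z^E\text{ with }\|a\|_1<C.$$

This extends to real $w$, because its finitely many sign conditions have a rational solution. Take $C=2n^2+1$, and replace $w$ by $n^2\bar w$. The new weights are nonnegative, and simple paths have weight at most some $W\ge2$ with $\log W=(nN)^{O(1)}$.

We claim that every original tuple of executions is produced under the new weights by a tie-free integer heuristic. Follow the same selections. Each update compares two sums of at most $n$ weights, so all updates are unchanged.

Whenever $u$ is selected while another vertex $v$ is open, an original tie-free heuristic satisfies $\rho_u-\rho_v<g(v)-g(u)$. The right sides thus have positive sum around every simple cycle of these constraints. Such a sum is $\langle a,w\rangle$ with $\|a\|_1\le2n^2$, so it is at least $n^2$ after reweighting.

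The reweighted system $\rho_u-\rho_v\le g(v)-g(u)-n$ therefore has no negative cycle, and shortest-path potentials solve it in $n\mathbb Z^V$. Add $i-1$ to the value of the $i$th vertex. The selections remain strict, and scores at different vertices have different residues modulo $n$. This proves the claim.

**Tight comparisons:** Fix such a heuristic $\rho$. For every comparison on the left of (4) that holds in one of the instances, impose

$$\rho'_u-\rho'_v\le D_{r,S}(v)-D_{r,S}(u)-1.$$

The vector $\rho$ satisfies this finite system. By Lemma 5.2, all its solutions have the same executions.

View the constraints as undirected edges on $V$. If some edge leaves a component of the tight edges, shift that component until an additional edge becomes tight. Repeating this gives a solution whose tight edges contain a spanning tree of each component of the constraint graph. Shift each tree so that its first vertex has value zero.

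This solution is determined by $k\le n-1$ tight constraints. Each is specified by an instance, three vertices $r,u,v$, and a level set of $\rho$ at an integer level. By Lemma A.2, the number of tuples of executions is at most

$$\sum_{k=0}^{n-1}(Nn^3)^k\,(n\log W)^{O(n)}=(nN)^{O(n)}.$$

Shattering requires $2^N\le(nN)^{O(n)}$, which gives $N=O(n\log n)$.

#### A.4.5 The lower bound

Let $q$ be the largest power of two with $4q+2\le n$. Use vertices $s,t$ and $z_b,z'_b,u_b,u'_b$ for $0\le b<q$. Given digits $a_0,\dots,a_{q-1}\in\{0,\dots,q-1\}$, put $K=2q+4$, $\rho_s=\rho_t=0$, and

$$\rho_{z_b}=K+2b,\qquad\rho_{u_i}=K+2a_i,\qquad\rho_{z'_b}=2+2b,\qquad\rho_{u'_i}=2+2(q-1-a_i).$$

For each $i$ and each bit position $j$, define an instance with the following edges, for all $b$:

| Edge | Weight |
|---|---|
| $s\to z_b$, $\ u_i\to z'_b$, $\ u'_i\to t$ | $0$ |
| $z_b\to u_i$ | $\lambda_b=\big(2(q-b)-1+\operatorname{bit}_j(b)\big)/(2q)$ |
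| $z'_b\to u'_i$ | $\lambda'_b=(q-b)/q$ |

Both $\lambda_b$ and $\lambda'_b$ lie in $(0,1]$ and strictly decrease with $b$. Write $a=a_i$. After $s$, A* selects $z_0,\dots,z_a$ and then $u_i$, with $g(u_i)=\lambda_a$.

All scores beyond $u_i$ are below $K$. The next selections are therefore $z'_0,\dots,z'_{q-1-a}$, then $u'_i$, and then $t$. The returned cost is

$$\lambda_a+\lambda'_{q-1-a}=\frac{2q+1+\operatorname{bit}_j(a_i)}{2q}.$$

These $q\log q=\Omega(n\log n)$ instances are shattered. ∎

### A.5 Proof of Theorem 7.1

**Upper bound:** We follow Sakaue and Oki. An instance has at most $n!$ simple paths from $s$, and comparing their scores determines the execution. If $N\ge p$ instances are shattered, Sauer's lemma gives $2^N\le(eN(n!)^2/p)^p$. Hence $N=O(pn\log n)$.

**Construction:** Put $L=\lfloor(n-1)/4\rfloor$, and encode $L$ bits by (6) with $q=2$. Write $P_i=\sum_{j\le i}a_j2^{-j}$.

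To read $a_k$, put $K=3k+3$. Use the start $s=c_0$ and vertices $u_i,v_i,z_i,c_i$ for $1\le i\le k$, with goal $c_k$. Set

$$\rho_{u_i}=\xi,\qquad\rho_{v_i}=-K,\qquad\rho_{z_i}=2,\qquad\rho_{c_i}=-3i.$$

| Edge | Weight |
|---|---|
| $c_{i-1}\to u_i$ | $3$ |
| $u_i\to v_i$, $\ v_i\to c_i$ | $0$ |
| $s\to v_i$ | $K+3i+2^{-i}$ |
| $c_{i-1}\to z_i$ | $3-2^{-i}$ |
| $z_i\to c_i$ | $0$ if $i<k$, and $2$ if $i=k$ |

**Execution:** We show by induction that each $c_i$ with $i<k$ is selected with $g(c_i)=3i-P_i$. For $i\ge1$, the only other open vertices at that time are the later $v_j$ and possibly $z_i$. The claim holds for $i=0$.

Suppose $c_{i-1}$ has just been expanded. If $z_{i-1}$ is open, it is selected next and has no effect, since its child is closed. The vertices $u_i$ and $v_i$ have scores $3i+\xi-P_{i-1}$ and $3i+2^{-i}$, both in $(3i,3i+1)$. The score of $z_i$ lies in $(3i+1,3i+2)$, and the later $v_j$ have scores above $3i+3$.

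- If $a_i=0$, then $u_i$ is selected first. It lowers the score of $v_i$ below zero. Next $v_i$ and $c_i$ are selected, with $g(c_i)=3i-P_i$.
- If $a_i=1$, then $v_i$ is selected first and opens $c_i$ with score above $K$. Next $u_i$ is selected and has no effect, since $v_i$ is closed. Then $z_i$ and $c_i$ are selected, with $g(c_i)=3i-P_i$, plus two if $i=k$.

The returned cost is at most $3k$ if $a_k=0$, and greater than $3k+1$ if $a_k=1$. Taking $\theta=(\xi_1,\dots,\xi_{p-1},1)$ as in Appendix A.3 shatters $(p-1)L$ instances. ∎
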